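# THE PRICE OF THE SMOOTHING RADIUS: MINIMAX RATES FOR RANDOM TWO-POINT SCHEMES ON STRONGLY QUASICONVEX NON-DIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Khachatryan and Hovhannisyan obtained the mean squared error $O(k^{-1/2})$ for a two-point scheme with random directions and smoothing radii $k^{-1/2}$. We determine how far this rate can be improved if the sampling is kept but the update rule is arbitrary. Each direction is drawn after the center is chosen, and all $k$ radii are at least $k^{-1/2}$.

The objective is strongly quasiconvex, and Lipschitz on a known ball containing its minimizer. In fixed dimension $n\ge2$, with exact values and spherical directions, the minimax squared distance has exact order $k^{-1/2-2/(2n-3)}$ and the minimax optimality gap has exact order $k^{-1/2-1/(n-1)}$. If only a noisy copy of the finite-difference vector is observed, the minimax squared distance is $k^{-1/2-1/(2n-1)}$, up to a factor $\log^2k$.

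The lower bounds already hold for strongly convex functions. We also treat every radius $k^{-b}$, $b>0$, and, for exact values, Gaussian directions.

**Keywords:** strongly quasiconvex function, finite differences, randomized smoothing, minimax rate.

## Introduction

The scheme of Khachatryan and Hovhannisyan [1] evaluates $f$ at $x^j\pm\alpha_ju_j$, where $u_j$ is random and $\alpha_j=j^{-1/2}$, and then makes a quasi-gradient step. Its error bound is governed by a smoothing bias of order $\alpha_k$. One might hope to remove this bias by other step sizes, by averaging or extrapolation, or by an entirely different use of the observations.

We find how much all such changes can gain. For radii at least $k^{-1/2}$, the minimax error has order $k^{-p}$, with $p$ as follows.

| Observations | Squared distance | Optimality gap |
|---|---|---|
| exact values, spherical directions | $\frac12+\frac2{2n-3}$ | $\frac12+\frac1{n-1}$ |
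| exact values, Gaussian directions | $\frac12+\frac1{n-1}$ if $n\ge3$; $\frac43$ if $n=2$ | $\frac12+\frac1n$ |
| noisy quasi-gradient, spherical directions | $\frac12+\frac1{2n-1}$, up to $\log^2k$ | not studied |

Thus the exponent $1/2$ can be improved in each dimension, but no larger exponent is valid in all dimensions. With exact values and $k\le2^n$, every update rule has worst-case error at least $k^{-1/2}/512$.

The exponents come from a needle. A nonsmooth strongly convex function can be changed inside a cylinder of radius $h$ and length $\sqrt h$ so that its minimizer moves by about $\sqrt h$. A random point of a sphere of radius $\alpha$ hits this cylinder with probability at most of order $(h/\alpha)^{n-3/2}$, and tangent spheres attain this order. Our upper bounds show that there is no worse obstruction, even without convexity.

## Finite Differences with a Minimal Radius

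Randomized finite differences for nonsmooth functions go back to Gupal [2]. Rates for convex problems are given in [3, 4], and a constrained quasiconvex version is studied in [5]. It is known that ball smoothing can displace a minimizer [6, Proposition X.1]. That fact alone does not exclude methods that correct the displacement.

The statistical lower bounds of [7, 8] rely on noise in the objective. The exact-value lower bounds of [9, 10] allow arbitrary queries and concern at most about $n^2$ of them. Beyond this range, freely chosen queries give geometric convergence for convex functions [11]. The restriction on sampling in our lower bounds is therefore essential. The closest model known to us is the learning of a threshold on the line from randomly displaced queries [12]. We know of no earlier minimax rates for the problem considered here.

We use the following notation:

- $B_r(x)$ is the closed Euclidean ball, and $B_r=B_r(0)$.
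- A point is written $z=(z_1,z')\in\mathbb R\times\mathbb R^{n-1}$, and $e=(1,0,\dots,0)$.
- $x^*$ is the minimizer of $f$, and $f^*=f(x^*)$.
- $c,c',C$ are positive constants that may change from line to line. They may depend on $n,L,b$ and the noise parameters, but not on $k$ or $f$.

**Definition.** A function $f$ is *strongly quasiconvex with modulus* $\mu>0$ if, for all $x,y$ and $\lambda\in[0,1]$,
$$f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\mu\lambda(1-\lambda)\|x-y\|^2 .$$

We normalize $\mu=1$ and fix $n\ge2$ and $L\ge32$. Let $\mathcal F$ be the class of locally Lipschitz, strongly quasiconvex functions on $\mathbb R^n$ that are $L$-Lipschitz on $B_4$ and have $x^*\in B_1$. We call $f$ *strongly convex* if $f-\|\cdot\|^2$ is convex. This implies strong quasiconvexity.

**Definition.** At each step, an *$\alpha$-scheme* chooses a center $x\in\mathbb R^n$ and a radius $a\ge\alpha$. An independent direction $u$ is then drawn, and the scheme observes
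$$u,\qquad f(x+au),\qquad f(x-au).$$
The directions are either all uniform on the unit sphere or all standard Gaussian. The choices and the output are arbitrary measurable, possibly randomized, functions of the past.

Here are two pairs of strongly convex members of $\mathcal F$ that such schemes find hard to distinguish.

**Example 1.** For $0<w\le1$ put
$$f_0(z)=2\|z\|^2+\tfrac L2\|z'\|,\qquad q_\pm(z)=\|z\mp we\|^2+2w^2,\qquad f_\pm=\max\{f_0,q_\pm\}.$$
Since $f_0(\pm we)=2w^2=\min q_\pm$, the minimizer of $f_\pm$ is $\pm we$. Also,
$$q_\pm(z)-f_0(z)=4w^2-\|z\pm we\|^2-\tfrac L2\|z'\|.$$
Hence $|f_+-f_-|\le4w^2$ everywhere, and $f_+=f_-$ outside the needle
$$\{z:\ \|z\|\le3w,\ \|z'\|\le8w^2/L\}.\tag{1}$$

**Example 2.** For $0<w\le1/12$ put
$$f_\pm(z)=\|z\|^2+\max\{2\|z\|,\ \|z\mp we\|+2w\}.$$
These functions coincide outside $B_{3w}$. We have $f_++f_-\ge6w$ and $f_\pm(\pm we)=2w+w^2$. Therefore, for every $z$,
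$$(f_+(z)-f_+^*)+(f_-(z)-f_-^*)\ge2w-2w^2\ge11w/6.\tag{2}$$

Finally, let $f(x,a)$ be the mean of $f$ over $B_a(x)$, and let $f'(x,a)$ be its gradient in $x$. The quasi-gradient used in [1] is
$$g=\frac n{2a}\,\bigl(f(x+au)-f(x-au)\bigr)\,u.\tag{3}$$
For spherical $u$, the divergence theorem gives $\mathbb Eg=f'(x,a)$.

## Schemes with Exact Function Values: Optimal Convergence Rate

We restate the result of [1] for comparison only.

**Theorem 1** [1]. *Let $f$ be locally Lipschitz and strongly quasiconvex. Make steps along (3) with suitable step sizes of order $1/j$ and radii $j^{-1/2}$, returning to $x^0$ whenever $f(x^j)>f(x^0)+c_0$, where $c_0>0$ is fixed. Then $\mathbb E\|x^k-x^*\|^2=O(k^{-1/2})$.*

Define $h$ and $d$ by
$$h=\alpha k^{-\frac2{2n-3}},\qquad d=\alpha k^{-\frac1{n-1}}\qquad\text{(spherical directions)},$$
$$h=\max\Bigl\{\alpha k^{-\frac1{n-1}},\ (\alpha^n/k)^{\frac2{2n-1}}\Bigr\},\qquad d=\alpha k^{-\frac1n}\qquad\text{(Gaussian directions)}.$$
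In the two cases, respectively, these numbers solve
$$\Bigl(\frac h\alpha\Bigr)^{n-3/2}=\Bigl(\frac d\alpha\Bigr)^{n-1}=\frac1k,\qquad\qquad \Bigl(\frac h\alpha\Bigr)^{n-1}\min\Bigl\{1,\frac{\sqrt h}\alpha\Bigr\}=\Bigl(\frac d\alpha\Bigr)^n=\frac1k.\tag{4}$$

**Theorem 2.** *(a) Let $k\ge1$ and $0<\alpha\le1$. The output $\hat x$ of any $\alpha$-scheme with $k$ steps satisfies*
$$\sup_f\mathbb E\|\hat x-x^*\|^2\ge\frac h{32},\qquad \sup_f\mathbb E[f(\hat x)-f^*]\ge\frac d{32},$$
*where the suprema are over strongly convex $f\in\mathcal F$.*

*(b) Let $\alpha=k^{-b}$ with $b>0$ fixed. There is an $\alpha$-scheme with $k$ steps and two outputs $\hat x,\tilde x$ such that, for all $f\in\mathcal F$,*
$$\mathbb E\|\hat x-x^*\|^2\le Ch,\qquad \mathbb E[f(\tilde x)-f^*]\le Cd,\qquad C=C(n,L,b).$$

The proof uses John's theorem and two lemmas.

**Proposition** [13]. *For every convex body $P\subset\mathbb R^n$ there are a point $p_0$ and an ellipsoid $\Omega$ centered at $0$ with $p_0+\Omega\subset P\subset p_0+n\Omega$.*

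We write $\Omega_r(p)=p+r\Omega$ and denote the semi-axes of $\Omega$ by $s_1\ge\dots\ge s_n$. The diameter $D$ of $P$ satisfies $2s_1\le D\le2ns_1$.

**Lemma 1.** *Let $u$ be uniform on the sphere and $0<r\le1/2$. For all $y\in\mathbb R^{n-1}$ and $z\in\mathbb R^n$,*
$$\mathbb P(\|u'-y\|\le r)\le2r^{n-3/2},\qquad \mathbb P(\|u-z\|\le r)\le\tfrac12(2r)^{n-1}.$$

*Proof.* Let $\omega$ be the volume of the unit ball of $\mathbb R^{n-2}$, with $\omega=1$ for $n=2$. The density of $u'$ at $v$ is $(\pi\omega)^{-1}(1-\|v\|^2)^{-1/2}$ for $\|v\|<1$. Write $v=(t,v_\perp)$, with the $t$-axis passing through $y$.

On the ball $\|v-y\|\le r$ we have $\|v_\perp\|\le r$, and $t$ lies in an interval of length $2r$. Put $A=(1-\|v_\perp\|^2)^{1/2}\ge\sqrt3/2$. Since $1-\|v\|^2\ge A(A-|t|)$, the integral of $(1-\|v\|^2)^{-1/2}$ in $t$ is at most $4\sqrt{r/A}\le5\sqrt r$. Integrating in $v_\perp$ bounds the first probability by $(5/\pi)r^{n-3/2}$.

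The second event lies in a spherical cap of chordal radius $2r\le1$. The area of this cap is at most that of a hemisphere of radius $2r$. ∎

The next lemma belongs to the tradition of localization by function values [14, 11]. It tolerates errors in the values, and it also tolerates displacements of the queries that are small relative to the current body.

**Lemma 2.** *There are $\eta,\kappa\in(0,1)$ and $N_0$, depending only on $n$, with the following property. To each convex body $P$ of diameter $D$ one can assign a set $Z\subset P$ of at most $N_0$ points, and a rule that maps numbers $(y_z)_{z\in Z}$ to a compact convex set $P'\subset P$. The rule is unchanged when a constant is added to all $y_z$.*

*Put $\delta=\kappa D^2$. If $f\in\mathcal F$ and*
$$\min_{\Omega_\eta(z)}f-\delta\le y_z\le\max_{\Omega_\eta(z)}f+\delta\qquad(z\in Z),\tag{5}$$
*then*
$$\operatorname{vol}P'\le\tfrac12\operatorname{vol}P,\qquad P'\supset\{x\in P:\ f(x)\le\min_zy_z+2\delta\}.$$

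*Proof.* Distances in this proof are measured in the norm with unit ball $\Omega$. Comparison of support functions gives the following fact.

(∗) If every point of $\Omega_\rho(p)$ is within $\rho'<\rho$ of a closed convex set, then that set contains $\Omega_{\rho-\rho'}(p)$.

Put
$$r_0=\tfrac12n^{1-2n},\qquad r=\frac{r_0}8,\qquad \eta=\frac{r^2}{9n},\qquad \kappa=\frac{r_0^2}{384n^2}.$$
Let $Z$ be a maximal $\eta$-separated subset of $P$. It has at most $(1+2n/\eta)^n$ points. Define
$$t=\min_{\Omega_r(p)\subset P}\ \max_{z\in Z\cap\Omega_r(p)}y_z,\qquad S=\{z\in Z:y_z\le t+3\delta\},\qquad P'=P\cap(\operatorname{conv}S+r\Omega).$$

*Inclusion.* Let $p$ attain the minimum. Every point of $\Omega_{r-\eta}(p)$ is within $\eta$ of $Z\cap\Omega_r(p)$. By (5), it is within $2\eta$ of the convex set $\{f\le t+\delta\}$. So (∗) gives $f\le t+\delta$ on $\Omega_{r/2}(p)$.

Let $x\in P$ satisfy $f(x)\le t+2\delta$, and put $\bar x=x+(4\eta/r)(p-x)$. By quasiconvexity, $f\le t+2\delta$ on $\Omega_{2\eta}(\bar x)$. Choose $z\in Z$ within $\eta$ of $\bar x$. Then $z\in S$ by (5), and its distance from $x$ is at most $8n\eta/r+\eta\le r$. Thus $x\in P'$. Since $t\ge\min_zy_z$, the inclusion follows.

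*Volume.* Suppose $\operatorname{vol}P'>\frac12\operatorname{vol}P$. In coordinates where $\Omega$ is the unit ball, the John ellipsoid of $P'$ has semi-axes at most $n$, and their product is at least $\frac12n^{-n}$. Hence $P'$ contains some $\Omega_{r_0}(q)$.

Every point of $P'$ is within $r+\eta$ of the convex set $\{f\le t+4\delta\}$. By (∗), $f\le t+4\delta$ on $\Omega_{r_0/2}(q)$.

Let $v$ be a longest semi-axis vector of $\Omega$. Each $x\in\Omega_{r_0/4}(q)$ is the midpoint of the points $x\pm r_0v/4\in\Omega_{r_0/2}(q)$. Strong quasiconvexity and $s_1\ge D/(2n)$ give
$$f(x)\le t+4\delta-r_0^2s_1^2/16\le t-2\delta.$$
By (5), $y_z\le t-\delta$ for all $z\in Z\cap\Omega_r(q)$. This contradicts the definition of $t$. ∎

**Proof of Theorem 2.** *(a)* Take Example 1 with $w^2=h/16$. The needle (1) has radius at most $h/64$ and half-length at most $\sqrt h$. Conditionally on the past, each of the points $x\pm au$ hits it with probability at most $1/(4k)$. For spherical directions this follows from Lemma 1 and (4). For Gaussian directions it follows from (4), because a standard normal variable falls in an interval of half-length $r$ with probability at most $\min\{1,r\}$.

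Run the scheme on $f_+$ and $f_-$ with the same randomness. With probability at least $1/2$ the needle is never hit, and then the outputs coincide. Since $\|\hat x-we\|^2+\|\hat x+we\|^2\ge2w^2$, one of the two mean squared errors is at least $w^2/2=h/32$.

For the gap, take Example 2 with $w=d/12$. Each point hits $B_{3w}$ with conditional probability at most $1/(4k)$, by (4) and the second bound of Lemma 1 or the Gaussian interval bound. By (2), one of the two expected gaps is at least $11w/24\ge d/32$.

*(b) The scheme.* Start with $P=B_2$ and proceed in stages. In a stage, use coordinates along the axes of $\Omega$, so that $e_n$ is the direction of the shortest axis.

For each $z\in Z$, repeat a query of radius $\alpha$ until $x+\alpha u\in\Omega_\eta(z)$. The center is $x=z-\alpha e_n$ for spherical directions and $x=z$ for Gaussian directions. Accept the successful point and let $y_z$ be its function value. Then (5) holds, and we replace $P$ by $P'$.

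After $k$ queries, let $\hat x$ be the centroid of the current body. Let $\tilde x$ be the best point accepted in completed stages, or $0$ if there is none.

*Shape of the bodies.* At the start of a stage, let $\Delta$ be the smaller of $1$ and the least optimality gap accepted so far. Both $\delta$ and $\Delta$ are nonincreasing. Lemma 2 and the Lipschitz condition give, by induction,
$$P\supset B_{\max\{\delta,\Delta\}/L}(x^*).\tag{6}$$
In particular, at termination $\|\hat x-x^*\|\le D$ and $f(\tilde x)-f^*\le5L\Delta$.

By (6), $s_n\ge c\max\{D^2,\Delta\}$. The volume $V$ of $P$ is comparable to $s_1\cdots s_n$, and $s_1\le D\le C\sqrt{s_2}$. With $v=V^{2/(2n-1)}$, we obtain
$$cD^2\le v\le Cs_2,\qquad c\Delta\le V^{1/n}\le Cs_1.\tag{7}$$

*Probability of acceptance.* Fix $\gamma>0$, independent of $k$, such that $k^{2\gamma}\le\min\{1/\alpha,\alpha/h,\alpha/d\}$. Consider a stage with $D^2\ge h$, and put
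$$\tau=\min\{\max\{1,v/h\},\,k^\gamma\}.$$
By the bounds on the semi-axes, $\eta\Omega$ contains a centered box with half-sides $c(\sqrt h,\tau h,h,\dots,h)$. We claim that each query is accepted with probability at least
$$c\sqrt\tau/k.\tag{8}$$

For Gaussian directions, (4) shows directly that the box is hit with probability at least $c\tau/k$.

For spherical directions, the displacement from $z$ is $\alpha(u-e_n)$. On the upper hemisphere, $0\le1-u_n\le\sum_{i<n}u_i^2$, and the density of $(u_1,\dots,u_{n-1})$ is bounded below. If $n\ge3$, the box is hit whenever $u_n>0$ and
$$|u_1|\le c'\sqrt{h/\alpha},\qquad |u_2|\le c'\tau h/\alpha,\qquad |u_i|\le c'h/\alpha\quad(2<i<n).$$
Here we used $\alpha\le1$ and $\tau^2\le\alpha/h$. This event has probability at least $c\tau(h/\alpha)^{n-3/2}=c\tau/k$.

If $n=2$, it suffices that $u_2>0$ and $|u_1|\le c'\sqrt{\tau h/\alpha}$, because $\tau\alpha\le1$. This event has probability at least $c\sqrt\tau/k$. So (8) holds in all cases.

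*Running time.* Continue the scheme without a budget. For $T\ge1$, let $Q_T$ be the total number of queries in stages with $D^2>Th$. By (7), these stages have $v\ge cTh$.

At most one stage has $V$ in a given interval $(2^{-i-1},2^{-i}]$, and only $O(\log k)$ intervals are relevant. Conditionally on the past, the duration of a stage is a sum of at most $N_0$ geometric variables with success probability at least (8). Its $L^q$-norm is therefore at most $C_qk(\sqrt{h/v}+k^{-\gamma/2})$. Summing over the intervals by Minkowski's inequality gives
$$\|Q_T\|_{L^q}\le C_qk\bigl(T^{-1/2}+k^{-\gamma/4}\bigr).$$

If $D^2>Th$ after $k$ queries, then $Q_T\ge k$. Markov's inequality now gives, for the final diameter,
$$\mathbb P(D^2>Th)\le C_q\bigl(T^{-q/2}+k^{-\gamma q/4}\bigr).$$
Since $h$ is a fixed negative power of $k$, we can fix $q\ge4$ with $k^{-\gamma q/4}\le h$. Integrating over $1\le T\le16/h$ yields $\mathbb ED^2\le Ch$.

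*The gap.* In a stage with $\Delta\ge d$, put $\tau=\min\{\max\{1,V^{1/n}/d\},k^\gamma\}$. Now $\eta\Omega$ contains a box with half-sides $c(\tau d,d,\dots,d)$. By (4), a Gaussian query hits it with probability at least $c\tau/k$. A spherical query does too: since $\tau^2\le\alpha/d$, it suffices that $u_n>0$, $|u_1|\le c'\tau d/\alpha$, and $|u_i|\le c'd/\alpha$ for $1<i<n$.

Thus (8) holds again. The running-time argument, with $(\Delta,V^{1/n},d)$ in place of $(D^2,v,h)$, gives $\mathbb E\Delta\le Cd$. ∎

**Remark 1.** For $\alpha=k^{-1/2}$, fixed $x^0$ and $c_0$, and large $k$, part (a) remains true if the scheme may also use the reset test of Theorem 1. Indeed, the functions in each pair are nonnegative and agree at $x^0$. They differ only where both are below $c_0$. So the test has the same outcome for both.

**Remark 2.** The proof of (b) works, with other constants, for any prescribed radii in $[\alpha,2\alpha]$. By discarding the first $k/4$ steps, one attains the rates for $b=1/2$ with exactly the radii $j^{-1/2}$ of [1].

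**Remark 3.** If $k\le2^n$, then $h,d\ge\alpha/16$. Both lower bounds in (a) are then at least $\alpha/512$.

## Schemes with Noisy Quasi-gradients: Optimal Convergence Rate

The analysis in [1] uses only the mean of the vector (3) and a bound on its size. We now ask what this information alone allows. A *quasi-gradient $\alpha$-scheme* chooses $x$ and $a\ge\alpha$ as before, but observes only a vector $\hat g$. We assume that, conditionally on the past and on the query,
$$\mathbb E\hat g=f'(x,a),\qquad \mathbb E\|\hat g\|^2\le M^2\qquad\text{whenever }B_a(x)\subset B_4.\tag{9}$$

One such oracle is
$$\hat g=g+\sigma\xi.\tag{10}$$
Here $g$ is given by (3) with an undisclosed spherical direction, $\sigma>0$, and $\xi$ is an independent standard Gaussian vector. It satisfies (9) with $M^2=n^2L^2+n\sigma^2$.

**Theorem 3.** *Put $R=k^{-1}+\alpha k^{-1/(2n-1)}$.*

*(a) Let $0<\alpha\le1$. For the oracle (10) and any quasi-gradient $\alpha$-scheme with $k$ steps, some strongly convex $f\in\mathcal F$ has $\mathbb E\|\hat x-x^*\|^2\ge cR$, where $c=c(n,L,\sigma)>0$.*

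*(b) Let $\alpha=k^{-b}$, with $b>0$ fixed and $k\ge2$. There is such a scheme with $\mathbb E\|\hat x-x^*\|^2\le CR\log^2k$ for every $f\in\mathcal F$ and every oracle satisfying (9). Here $C=C(n,L,M,b)$.*

For (b), we reconstruct an average of $f$ along a needle from gradients of ball averages. Using more than one radius to avoid the zeros of the Fourier transform is a classical idea [15]. The kernel estimate below uses the second dyadic decomposition, as in Seeger, Sogge and Stein [16].

Fix a random vector $Y$ with a radial Schwartz density whose Fourier transform is supported in $B_1$. For $\Lambda\ge1$, let $K_\Lambda$ be the density of $(\Lambda^{-1/2}Y_1,\Lambda^{-1}Y')$. Write $|U|_N=\int(1+\|y\|)^N\|U(y)\|\,dy$.

**Lemma 3.** *There are a probability density $\beta$ on $[1,2]$, scalar Schwartz functions $U_a$, and vector Schwartz functions $W_a$ such that every globally Lipschitz $F$ satisfies*
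$$(F*K_\Lambda)(x)=\iint\Bigl[F(x-y,a)U_a(y)+\langle F'(x-y,a),W_a(y)\rangle\Bigr]\,dy\,\beta(a)\,da.\tag{11}$$
*For every $N$, uniformly in $a$ and $\Lambda$,*
$$|U_a|_N\le C_N,\qquad |W_a|_N\le C_N\Lambda^{n-3/2}\log(2\Lambda).$$

*Proof.* A *symbol of order $p$* is a smooth function whose derivatives of order $l$ are $O((1+\|\xi\|)^{p-l})$. Let $m(\|\xi\|)$ be the Fourier transform of the uniform density on $B_1$. The classical Bessel asymptotics give
$$m(s)=2\operatorname{Re}\bigl(e^{is}\psi(s)\bigr)\qquad(s\ge1),$$
where $\psi$ is a symbol of order $-(n+1)/2$ and $s^{(n+1)/2}|\psi(s)|$ has a positive limit.

Choose a smooth probability density $\beta$ with compact support in $(1,2)$, and put $H(s)=\int m(as)^2\beta(a)\,da$. The zeros of $m$ are isolated, so $H>0$. Integration by parts in $a$ shows that $H(s)-2\int|\psi(as)|^2\beta(a)\,da$ decreases rapidly, together with all its derivatives. Hence $1/H$ is a symbol of order $n+1$.

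Let $\varphi$ be a smooth radial function with compact support, equal to $1$ on $B_1$. Define
$$\widehat U_a=\varphi\,\widehat K_\Lambda\,\frac{m(a\|\xi\|)}{H(\|\xi\|)},\qquad \widehat W_a=\frac{-i\xi}{\|\xi\|^2}(1-\varphi)\,\widehat K_\Lambda\,\frac{m(a\|\xi\|)}{H(\|\xi\|)}.$$
Then
$$\int m(a\|\xi\|)\bigl(\widehat U_a+i\xi\cdot\widehat W_a\bigr)\beta(a)\,da=\widehat K_\Lambda,$$
which proves (11). The norm $|\cdot|_N$ is submultiplicative under convolution, and $|K_\Lambda|_N\le C_N$. This gives the bound for $U_a$.

The function $\widehat W_a$ is a sum of two terms $\widehat K_\Lambda e^{\pm ia\|\xi\|}\Psi(\xi)$. In each, $\Psi$ vanishes on $B_1$ and is a symbol of order $(n-1)/2$, uniformly in $a$.

For $j\ge0$, take a maximal $2^{-j/2}$-separated set of unit vectors $\theta$. Use the standard partition of unity $\chi_{j,\theta}$ on the sectors
$$2^{j-1}\le\|\xi\|\le2^{j+1},\qquad \bigl\|\xi/\|\xi\|-\theta\bigr\|\le2^{1-j/2}.$$
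On such a sector, each derivative of $\chi_{j,\theta}\,e^{\pm ia(\|\xi\|-\langle\xi,\theta\rangle)}$ along $\theta$ gains a factor $2^{-j}$, and each orthogonal derivative gains $2^{-j/2}$ [16; 17, Ch. IX, §4]. The sector has volume at most $C2^{j(n+1)/2}$. Integration by parts therefore bounds the inverse transform of $\chi_{j,\theta}e^{\pm ia\|\xi\|}\Psi$, for every $l$, by
$$C_l\,2^{jn}\Bigl(1+2^j|\langle y,\theta\rangle\pm a|+2^{j/2}\|y-\langle y,\theta\rangle\theta\|\Bigr)^{-l}.$$
Its $|\cdot|_N$-norm is thus at most $C_N2^{j(n-1)/2}$. The same holds after convolution with $K_\Lambda$.

The support of $\widehat K_\Lambda$ lies in $\{|\xi_1|\le\sqrt\Lambda,\ \|\xi\|\le\Lambda\}$. So a piece survives this convolution only if $2^j\le2\Lambda$ and $|\theta_1|\le C\sqrt\Lambda\,2^{-j}$. For each such $j$ there are at most $C\sqrt\Lambda\,2^{j(n-3)/2}$ such directions. Consequently,
$$|W_a|_N\le C_N\sqrt\Lambda\sum_{1\le2^j\le2\Lambda}2^{j(n-2)}\le C_N\Lambda^{n-3/2}\log(2\Lambda).\qquad∎$$

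**Proof of Theorem 3.** *(a)* Suppose two functions have minimizers $\pm we$, and for every query the Kullback–Leibler divergence between the laws of their answers is at most $1/(2k)$. By the chain rule and Pinsker's inequality, the laws of the transcripts are within $1/2$ in total variation. One of the mean squared errors is then at least $w^2/2$. This is Le Cam's two-point argument.

For the functions $\|z\mp we\|^2$, the vectors (3) differ by at most $4nw$. By convexity, the divergence is at most $8n^2w^2/\sigma^2$. Taking $w^2=c/k$ gives the term $1/k$.

Next take Example 1 with $w^2\le\alpha$, and fix a query $(x,a)$. Let $g_\pm(u)$ be the vectors (3). They differ by at most $4nw^2/a$, and only if $x+au$ or $x-au$ lies in the needle. By Lemma 1,
$$\mathbb E\|g_+-g_-\|\le C(w^2/a)^{n-1/2}.\tag{12}$$

We may assume $\|x\|\le a+3$, since otherwise $g_+=g_-$. Then $g_\pm$ are $C(1+a)$-Lipschitz in $u$. Partition the sphere into cells of diameter at most $(1+a)^{-1}$ and probability at least $c(1+a)^{1-n}$. On a cell $I$, all values of $g_+$ and $g_-$ lie in one ball of radius $C$. Translate its center to $0$.

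Let $\phi$ be the density of $\sigma\xi$, and let $p_\pm$ be the densities of the answers conditionally on $u\in I$. Then
$$|p_+(y)-p_-(y)|\le C\phi(y)e^{C\|y\|}\,\mathbb E\bigl[\|g_+-g_-\|\mid I\bigr],\qquad p_-(y)\ge c\phi(y)e^{-C\|y\|}.$$
Hence the conditional divergence is at most
$$\int\frac{(p_+-p_-)^2}{p_-}\le C\,\mathbb E\bigl[\|g_+-g_-\|\mid I\bigr]^2.$$
By joint convexity and (12), the unconditional divergence is at most
$$C(1+a)^{n-1}\bigl(\mathbb E\|g_+-g_-\|\bigr)^2\le C(1+a)^{n-1}(w^2/a)^{2n-1}\le C(w^2/\alpha)^{2n-1}.$$
Taking $w^2=c\alpha k^{-1/(2n-1)}$ gives the second term of $R$.

*(b)* We may assume that $k$ is large. Put $\varepsilon=C_0R\log^2k$, where $C_0$ is a large constant. Start from $P=B_2$ and apply Lemma 2 until $D^2\le\varepsilon$. It remains to produce numbers satisfying (5), up to a common constant. In every stage $\delta\ge\kappa/k$.

Choose coordinates in which the longest axis of $\Omega$ is the first axis. Let $\bar f$ be an $L$-Lipschitz extension of $f|_{B_4}$ to $\mathbb R^n$. Put
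$$\Lambda=\max\{1,C_1\alpha/\delta\},\qquad \Phi(z)=\mathbb E\bar f\bigl(z+\alpha(\Lambda^{-1/2}Y_1,\Lambda^{-1}Y')\bigr),$$
where $C_1=\max\{1,4L\,\mathbb E\|Y\|\}$.

Deleting the transverse displacement changes $\Phi(z)$ by at most $\delta/4$. Also, $\alpha\Lambda^{-1/2}\le\sqrt\alpha\,D$. So clipping the first coordinate of the displacement to $[-\eta s_1,\eta s_1]$ changes $\Phi(z)$ by at most $C_N\alpha^N$, for any $N$. Thus $\Phi(z)$ is within $\delta/4+C_N\alpha^N$ of an average of $f$ over $\Omega_\eta(z)$.

Fix $z_0\in P$. Apply (11) to $F(y)=\bar f(\alpha y)$ at $z/\alpha$ and at $z_0/\alpha$. Write the difference of the terms containing $U_a$ as an integral of the gradient along a segment. This gives a known vector measure $\nu$, supported on radii in $[\alpha,2\alpha]$, such that
$$\Phi(z)-\Phi(z_0)=\int\langle\bar f'(x,a),d\nu(x,a)\rangle,\qquad \|\nu\|\le A:=C\bigl(D+\alpha\Lambda^{n-3/2}\log(2\Lambda)\bigr).$$
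Here $\|\nu\|$ is the total variation.

By the weighted bounds in Lemma 3, the part of $\nu$ with $\|x\|>3$ has variation at most $C_N\alpha^NA$. Discard it. We have $A\le Ck^n$ and $\alpha=k^{-b}$. So for a large fixed $N$, this error and the clipping error together are at most $\delta/4$. On the remaining support, $B_a(x)\subset B_4$, and hence $\bar f'(x,a)=f'(x,a)$.

Draw $(x,a)$ from $|\nu|/\|\nu\|$, query the oracle, and form $\|\nu\|\langle\hat g,d\nu/d|\nu|\rangle$. By (9), this is a conditionally unbiased estimate of the truncated integral, with second moment at most $A^2M^2$.

By Chebyshev's inequality, the mean of $\lceil16A^2M^2/\delta^2\rceil$ such estimates has error at most $\delta/2$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the median of $O(\log k)$ such means has this accuracy except with probability $k^{-2}$. Take this median as $y_z$. If no median fails, the numbers $y_z+\Phi(z_0)$ satisfy (5).

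In that case their minimum is at least $f^*-\delta$, so Lemma 2 preserves the inclusion $P\supset B_{\delta/L}(x^*)$. The volume halves at each stage, so there are $O(\log k)$ stages. Since $\delta=\kappa D^2>\kappa\varepsilon$, the total number of queries is at most
$$C\log^2k\,\Bigl(\varepsilon^{-1}+(\alpha/\varepsilon)^{2n-1}\log^2k\Bigr).$$
This is at most $k$ for large $C_0$, because $2n-1\ge3$.

Output the centroid of the last body. If the budget runs out or a body degenerates, output $0$. The squared error is at most $\varepsilon$ if no median fails, and at most $9$ otherwise. The failure probability is $O(k^{-2}\log k)$, which proves the bound. ∎

## Conclusion

With random directions and radii at least $k^{-1/2}$, replacing the update rule of [1] can improve its exponent only by an amount of order $1/n$. We have found this amount exactly for observed function values and for noisy quasi-gradients. In both models, the strongly convex and strongly quasiconvex classes have the same exponents. A dimension-independent gain requires different sampling, such as smaller radii.

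The constants in our upper bounds grow rapidly with $n$, and we make no claim of practical efficiency. We have not determined whether the logarithmic factor in Theorem 3 is necessary.
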